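# The Trade-off between Comparative and Non-Comparative Fairness in Crowd-Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-comparative fairness judges a system by its distance, case by case, from the verdicts of a fair auditor. A crowd-auditing platform does not know which auditors are fair, so it must build its benchmark from an untrusted crowd. We determine every guarantee that such a benchmark can offer, up to a factor depending only on the dimension $m$ of the outcomes. Suppose that all but $t$ of $n$ auditors are individually fair and within $\epsilon$ of a hidden fair assessment. Let $N_j$ be the largest product of $j$ positive integers with sum $m+j$, and let $N_jt<n\le N_{j+1}t$. A benchmark with individual-fairness modulus $\omega$ and tolerance $\epsilon+\gamma$ can always be found if and only if the $j$-fold iterate of $\omega$ dominates $\sqrt{\epsilon r}$ for all $r>\gamma$. In particular, the optimal Lipschitz constant is of order $(\epsilon/\gamma)^{1/(2j)}$, and the optimal Hölder exponent with no loss of tolerance is $2^{-1/j}$. We also obtain matching bounds when the tolerance and the outcome metric are unknown. The main tool is a graded finiteness principle for selections of convex sets. Its sharp finiteness numbers $N_j$ run from Helly's $m+1$ to Fefferman and Shvartsman's $2^m$.

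## I. Introduction

Lenders, courts and employers increasingly delegate decisions to learned systems, and ask people to check that these decisions are fair. Two different demands enter such a check. The *comparative* demand is that similar individuals receive similar outcomes, which Dwork *et al.* formalized as individual fairness [1]. The *non-comparative* demand is that each individual receive roughly what he or she is due, whatever happens to anyone else.

Telukunta and Nadendla [2] formalized the second demand as being within $\epsilon$ of a fair auditor on every input. They showed that a system which meets it inherits the auditor's individual fairness, with an additive loss of $2\epsilon$. They also proposed to certify unknown auditors against a trusted benchmark. This leaves open where the benchmark comes from, and their later paper [3] lists aggregation and biased auditors among the obstacles to crowd-auditing. Building a benchmark from the crowd itself raises three difficulties.

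(i) *Untrusted Auditors:* Gillen *et al.* [4] learn from a single auditor who reports unfairly treated pairs. Bechavod and Roth [5] and Bechavod [6] allow panels of auditors who disagree. These works aggregate comparative complaints. They do not ask for a benchmark that stays close to a hidden fair assessment.

(ii) *Robust Aggregation:* On a single case with outcomes in $\mathbb R^m$, one can always find a point in the convex hull of the honest inputs exactly when $n>(m+1)t$, where $t$ of the $n$ inputs may be corrupt [7], [8]. Cambus *et al.* [9] study enclosing balls in place of convex hulls, and Chen and Cherapanamjeri [10] study Mahalanobis error. These guarantees do not compare the outputs on two similar cases. For the related problem of tracking the Euclidean center of moving points, Bereg *et al.* [11] showed that accuracy conflicts with stability.

(iii) *Consistency across Cases:* Choosing an acceptable outcome for every individual in an individually fair way is a Lipschitz selection problem. Fefferman and Shvartsman [12] proved that it suffices to solve such a problem on every $2^m$ constraints, and this number is optimal. Their theorem gives no conclusion when fewer constraints are known to be compatible.

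This paper settles the whole range between $m+1$ and $2^m$. The range is divided by integers
$$m+1=N_1<N_2<\dots<N_m=2^m .$$
When $N_jt<n\le N_{j+1}t$, a modulus of individual fairness $\omega$ is compatible with tolerance $\epsilon+\gamma$ exactly when
$$\underbrace{\omega\circ\dots\circ\omega}_{j\text{ times}}(r)\ \ge\ \sqrt{\epsilon r}\qquad\text{for all }r>\gamma, \tag{1}$$
up to a constant factor in $\omega$. A rule that combines the verdicts one case at a time attains this bound. No procedure does better, even if it sees all cases at once. To our knowledge, neither this criterion nor the finiteness principle behind it has appeared before.

Section II gives the model, and Section III proves the graded finiteness principle. Section IV proves that (1) is necessary and sufficient. Section V derives the optimal rates for Lipschitz, Hölder and $(\kappa,\delta)$-individual fairness, and for latent tolerances and metrics.

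## II. Fairness Notions for Crowd-Auditing

Individuals form a pseudometric space $(\mathcal X,\mathcal D)$. Outcomes lie in $\mathbb R^m$, $m\ge2$, with the Euclidean norm $|\cdot|$. An outcome may be a vector of scores or the terms of a loan. Throughout, $C$, $c$ and the constants in $\Theta(\cdot)$ are positive and depend only on $m$.

**Definition 1 (Modulus).** A *modulus* is a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. It may jump at $0$. We write $\omega^j$ for its $j$-fold iterate, with $\omega^0(r)=r$.

A modulus is subadditive, and it is continuous on $(0,\infty)$. For $\lambda\ge1$, concavity gives
$$\omega^j(\lambda r)\le\lambda\,\omega^j(r),\qquad (\lambda\omega)^j\le\lambda^j\omega^j . \tag{2}$$
For $j\ge1$ we also have $(\lambda\omega)^j\ge\lambda\omega^j$.

**Definition 2 (Individual Fairness [1], [2]).** A map $g:\mathcal X\to\mathbb R^m$ is *$\omega$-fair* if $|g(x)-g(x')|\le\omega(\mathcal D(x,x'))$ for all $x,x'$. It is *individually fair* if this holds with $\omega(r)=r$. It is *$(\kappa,\delta)$-individually fair* if $\mathcal D(x,x')\le\kappa$ implies $|g(x)-g(x')|\le\delta$.

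**Definition 3 (Non-comparative Fairness [2]).** A map $g$ is *$\epsilon$-noncomparatively fair* with respect to $f$ if $|g(x)-f(x)|\le\epsilon$ for all $x$.

We use the non-strict form of the inequality in [2]. As in the experiments of that paper, auditors reveal their verdicts. Fix $\epsilon>0$ and integers $n>t\ge1$.

**Definition 4 (Crowd).** A *crowd* consists of a population $(\mathcal X,\mathcal D)$ and maps $f_1,\dots,f_n:\mathcal X\to\mathbb R^m$. An *explanation* of the crowd is a pair $(H,f)$ such that:

- $f$ is individually fair;
- $H$ is a set of $n-t$ auditors, called *honest*;
- every $f_i$ with $i\in H$ is individually fair and $\epsilon$-noncomparatively fair with respect to $f$.

The other $t$ auditors are arbitrary. The platform sees the crowd, but cannot tell which explanation is true.

**Definition 5 (Attainable Guarantee).** A pair $(\omega,\gamma)$ with $\gamma\ge0$ is *attainable* if every crowd has an $\omega$-fair *benchmark* $g$ that is $(\epsilon+\gamma)$-noncomparatively fair with respect to $f$ for every explanation $(H,f)$.

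If $n>2t$, the platform can pick an individually fair auditor who is everywhere within $2\epsilon$ of a fixed set of $n-t$ auditors. This triples the tolerance, and it requires knowing the outcome metric. Our question is what it costs to avoid these losses. The answer involves the numbers
$$N_j=\max\Big\{\prod_{i=1}^j(1+m_i):\ m_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^j m_i\le m\Big\},\qquad 1\le j\le m .$$
Splitting a part $m_i\ge2$ into $m_i-1$ and $1$ increases the product. Hence $m+1=N_1<\dots<N_m=2^m$, and every maximizer has positive parts with sum $m$.

## III. Reconciling Comparative and Non-comparative Judgements

A non-comparative judgement names a case and a convex set of outcomes that are acceptable for it. We represent a family of judgements by a pseudometric space $(M,\rho)$ and nonempty compact convex sets $F(x)\subset\mathbb R^m$, $x\in M$. Judgements about the same case are at distance zero. A *selection* on $S\subset M$ is a map $g$ with $g(x)\in F(x)$ for all $x\in S$. We use Helly's theorem and the following result.

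**Fefferman–Shvartsman theorem** [12, Theorem 1.2]. *Let $\lambda>0$. If every subset of $M$ with at most $2^m$ points has a $\lambda$-Lipschitz selection, then $M$ has a $C\lambda$-Lipschitz selection.*

### A. Judgements with Few Levels of Similarity

We first show that $N_j$ points suffice when there are only $j$ levels of similarity. Induction on a finite space by Helly's theorem is Shvartsman's method [13]. The new point is the count by levels.

Let $S$ be finite. Let $\sim_1,\dots,\sim_j$ be successively finer equivalence relations on $S$, where $\sim_1$ has a single class, and let $u_1\ge\dots\ge u_j\ge0$. For $x\ne y$ put $u(x,y)=u_i$, where $i$ is the largest index with $x\sim_i y$. Put $u(x,x)=0$. Then $u(x,z)\le\max\{u(x,y),u(y,z)\}$.

**Proposition 1.** *If every subset of $S$ with at most $N_j$ points has a selection that is $1$-Lipschitz for $u$, then $S$ has a selection that is $2^{|S|}$-Lipschitz for $u$.*

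*Proof.* We use induction on $|S|$, and may assume $|S|>N_j$. Let $\sim_{j+1}$ be equality. For $1\le i\le j$, let $1+m_i(x)$ be the number of $\sim_{i+1}$-classes in the $\sim_i$-class of $x$. Descending through the classes uniformly at random ends at $x$ with probability $\prod_i(1+m_i(x))^{-1}$. Some $x_0$ therefore has $\prod_i(1+m_i(x_0))\ge|S|>N_j$, and so
$$k:=\sum_i m_i(x_0)\ge m+1 .$$

For each $i$, list the $\sim_{i+1}$-classes that lie in the $\sim_i$-class of $x_0$ and do not contain $x_0$. Together these form a partition $P_1,\dots,P_k$ of $S\setminus\{x_0\}$. If $x$ and $y$ lie in different parts, listed at levels $i\le i'$, then
$$u(x,y)=u_i=\max\{u(x,x_0),u(y,x_0)\}. \tag{3}$$

Put $B=2^{|S|-1}$ and $G_0=F(x_0)$. For $1\le l\le k$, let $G_l$ be the set of $z\in\mathbb R^m$ such that some selection on $P_l$, extended by the value $z$ at $x_0$, is $B$-Lipschitz. These $k+1\ge m+2$ sets are convex. Any $k$ of them intersect:

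- If $G_l$ with $l\ge1$ is omitted, apply the induction hypothesis to $S\setminus P_l$ and take the value at $x_0$.
- If $G_0$ is omitted, apply it to $S\setminus\{x_0\}$ and take the value at a point $x_1$ nearest to $x_0$. This works because $u(x_1,x)\le u(x_0,x)$ for all $x\ne x_0$.

By Helly's theorem, all the sets have a common point $z$. Assign $z$ to $x_0$ and use the corresponding selections on the parts. By (3), the result is $2B$-Lipschitz. ∎

### B. Repairing Near Misses

**Definition 6 (Reach).** A point $z$ *reaches* a convex set $F$ *within $s$* if, for every $v\in F$, each point of the segment $[z,v]$ at distance at least $s$ from $z$ lies in $F$.

A point of $F$ reaches $F$ within $0$. If $\operatorname{dist}(z,F)\le r$, then $z$ reaches $F$ within
$$r+\operatorname{diam}F\ \ \text{ in general},\qquad \sqrt{2Rr+r^2}\ \ \text{ if $F$ is a ball of radius $R$}. \tag{4}$$
The first bound holds because no segment $[z,v]$ is longer. For the second, let $z$ lie outside the ball. The ray from $z$ through $v$ meets the sphere at distances $s_1\le s_2$, and $s_1s_2\le(R+r)^2-R^2$ by the power of a point.

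The next proposition makes approximate solutions exact. It is related to the continuity of intersections of uniformly convex sets [14], but it repairs a whole cluster of judgements at once.

**Proposition 2.** *Let $(S,\sigma)$ be a finite pseudometric space with nonempty convex sets $F(x)$, and let $b>0$. Suppose that every nonempty $S'\subset S$ has a $b$-Lipschitz map $\varphi:S'\to\mathbb R^m$ such that each $\varphi(x)$ reaches $F(x)$ within $b\operatorname{diam}S'$. Then $S$ has a $K_{|S|}b$-Lipschitz selection, where $K_1=1$ and $K_s=s(2K_{s-1}+5)$.*

*Proof.* We use induction on $s=|S|$. Let $T=\operatorname{diam}S$, and let $\varphi$ be the map for $S$ itself. If $T=0$, then $\varphi$ is already a selection.

Otherwise, the graph that joins points at distance less than $T/s$ is disconnected. So $S$ splits into two nonempty parts at distance at least $T/s$. Write $K=K_{s-1}$. On one part, take a $Kb$-Lipschitz selection $g$, and let $\Delta$ be the minimum of $|\varphi-g|$ on that part. Then $|\varphi-g|\le\Delta+(K+1)bT$ on the part.

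Put $\lambda=1$ if $\Delta\le bT$, and $\lambda=bT/\Delta$ otherwise. The map $g'=(1-\lambda)\varphi+\lambda g$ is $Kb$-Lipschitz. Either $g'=g$, or each $g'(x)$ lies on $[\varphi(x),g(x)]$ at distance at least $bT$ from $\varphi(x)$. In both cases $g'$ is a selection, and $|g'-\varphi|\le(K+2)bT$.

Do the same on the other part. For $x$ and $y$ in different parts,
$$|g'(x)-g'(y)|\le(2K+5)bT\le K_s\,b\,\sigma(x,y).\qquad∎$$

### C. A Graded Finiteness Principle

**Theorem 1.** *Let $1\le j\le m$, and suppose that every subset of $(M,\rho)$ with at most $N_j$ points has a $1$-Lipschitz selection. Let $\omega$ be a modulus and let $\gamma:M\to[0,\infty)$. Assume that for all $x\in M$ and $r>\gamma(x)$, every point within distance $r$ of $F(x)$ reaches $F(x)$ within $\omega^j(r)$. Then there is $g:M\to\mathbb R^m$ with*
$$|g(x)-g(y)|\le C\omega(\rho(x,y)),\qquad \operatorname{dist}(g(x),F(x))\le\gamma(x)\qquad(x,y\in M).$$

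*Proof.* Let $F'(x)$ be the closed $\gamma(x)$-neighborhood of $F(x)$, and let $\sigma=\omega\circ\rho$, which is a pseudometric. We need a selection of $F'$ that is $C$-Lipschitz for $\sigma$. By the Fefferman–Shvartsman theorem and Proposition 2, it suffices to construct the map $\varphi$ of that proposition, for the sets $F'(x)$, on each $S\subset M$ with $s\le2^m$ points. The constant $b$ must depend only on $m$.

*Step 1: choosing the levels.* Let $r_1$ be the $\rho$-diameter of $S$, so that $T=\omega(r_1)$ is its $\sigma$-diameter. Define
$$r_{i+1}=\max\{r\ge0:\ \omega(r)\le r_i\}\le r_i,\qquad \mu=r_j .$$
The maximum exists because $\omega(0)=0$, $\omega(r)\ge r$, and $\omega$ is continuous on $(0,\infty)$. By construction,
$$\omega^j(\mu)\le T. \tag{5}$$

Write $x\sim_i y$ if a chain in $S$ with $\rho$-steps at most $r_i$ joins $x$ to $y$, and put $u_i=sr_i$. The resulting $u$ satisfies $u\ge\rho$. If the largest $i$ with $x\sim_i y$ is less than $j$, then $\rho(x,y)>r_{i+1}$, and so $\sigma(x,y)>r_i$. Hence $u\le s(\sigma+\mu)$. Proposition 1 now gives a selection $g_0$ of $F$ on $S$ with
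$$|g_0(x)-g_0(y)|\le a\,(\sigma(x,y)+\mu),\qquad a=2^m2^{2^m}.$$

*Step 2: removing the additive term.* Apply McShane's formula [15] to each coordinate:
$$\varphi_l(x)=\min_{y\in S}\big(g_{0,l}(y)+a\,\sigma(x,y)\big).$$
Each $\varphi_l$ is $a$-Lipschitz for $\sigma$ and lies between $g_{0,l}-a\mu$ and $g_{0,l}$. With $a'=a\sqrt m$, the map $\varphi$ is $a'$-Lipschitz, and $\operatorname{dist}(\varphi(x),F(x))\le a'\mu$.

*Step 3: checking the reach.* If $a'\mu\le\gamma(x)$, then $\varphi(x)\in F'(x)$ and there is nothing to prove. Otherwise put $r=2a'\mu>\gamma(x)$. Write any point of $F'(x)$ as $v+e$, with $v\in F(x)$ and $|e|\le\gamma(x)$. The point $\varphi(x)-e$ is within $r$ of $F(x)$. By the hypothesis, (2) and (5), it reaches $F(x)$ within $\omega^j(r)\le2a'T$.

Now translate the segment $[\varphi(x)-e,v]$ by $e$. Since $F(x)+e\subset F'(x)$, it follows that $\varphi(x)$ reaches $F'(x)$ within $2a'T$. Thus $b=2a'$ works. ∎

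For arbitrary compact convex sets and $L\ge1$, (4) allows $\omega(r)=2Lr$ and $\gamma(x)=L^{-j}\operatorname{diam}F(x)$. For balls of radius $\epsilon$, it allows $\omega(r)=3Lr$ and $\gamma=\epsilon L^{-2j}$. Corollary 5 shows that every $N_j$ is optimal.

As an illustration, consider loan offers described by amount, rate, term and collateral, so that $m=4$ and $N_2=9$. Each ruling of a review board names an applicant and a ball of acceptable offers. Suppose that any nine rulings can be honored by an individually fair lender. Then a single $CL$-Lipschitz policy honors all the rulings, once each tolerance is multiplied by $1+L^{-4}$.

## IV. Identification of Fair Benchmarks

A *profile* is a list $p=(p_1,\dots,p_n)$ of verdicts on one case. We write $\|p-q\|_\infty=\max_i|p_i-q_i|$. A *rule* maps profiles to outcomes.

### A. Constructing a Benchmark

**Proposition 3.** *Let $1\le j\le m$ and $n>N_jt$, and suppose that (1) holds. There is a rule $A$, defined on all profiles with $n-t$ verdicts in a common closed ball of radius $\epsilon$, such that*
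$$|A(p)-A(q)|\le C\omega(\|p-q\|_\infty),$$
*and $|A(p)-y|\le\epsilon+\gamma$ whenever $n-t$ verdicts of $p$ lie within $\epsilon$ of $y$.*

*Proof.* Let $M$ be the set of triples $(p,H,y)$ with $|H|=n-t$ and $|p_i-y|\le\epsilon$ for all $i\in H$. Let $\rho$ be the distance between their profiles. Let $F(p,H,y)$ be the closed ball of radius $\epsilon$ about $y$.

Given at most $N_j$ triples, some auditor $i$ belongs to all their sets $H$, because $N_jt<n$. Then $(p,H,y)\mapsto p_i$ is a $1$-Lipschitz selection on these triples. For $r>\gamma$, condition (1) gives
$$\sqrt{2\epsilon r+r^2}\le r+2\sqrt{\epsilon r}\le3\omega^j(r)\le(3\omega)^j(r).$$
By (4), Theorem 1 applies with the modulus $3\omega$. Triples with the same profile are at distance zero, so the resulting map depends only on $p$. ∎

### B. Limits on Every Benchmark

The next construction reveals disagreement among the auditors in stages. Each stage uses new coordinates, and is too small to move a fair benchmark appreciably. Products over blocks of coordinates also occur in Mulzer and Werner's lifting algorithm for Tverberg points [16].

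For the rest of this subsection, let $0\le j<m$ and $t<n\le N_{j+1}t$. Put $N=N_{j+1}$ and $Q=2N\sqrt m$.

**Proposition 4.** *Let $\omega$ be a modulus, $h>0$, and $w=2Q^j\omega^j(h)$. There is a finite set $P$ of profiles, with all verdicts of norm at most $w$, that has the following property. Suppose that $A:P\to\mathbb R^m$ satisfies $|A(p)-A(q)|\le\omega(\|p-q\|_\infty)$. Then for some $p\in P$, there is a hyperplane that contains $n-t$ verdicts of $p$ and lies at distance at least $h/Q$ from $A(p)$.*

*Proof.* Put $k=j+1$. Choose positive $m_1,\dots,m_k$ with sum $m$ and $\prod_i(1+m_i)=N$. A *word of length $i$* is an element of $\prod_{l\le i}\{0,\dots,m_l\}$. Label the auditors by words of length $k$, using each label at most $t$ times. Write $\alpha^-$ for the word $\alpha$ without its last letter.

Take an orthonormal basis $e_{i,l}$, with $1\le i\le k$ and $1\le l\le m_i$, and put $e_{i,0}=0$. We call the coordinates with first index $i$ the $i$-th *block*. Define
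$$h_k=h,\qquad h_i=Q\,\omega(h_{i+1})\ge2h_{i+1}\quad(1\le i<k).$$

*The profiles.* In the profile $p^\emptyset$, an auditor with label $a$ reports $h_1e_{1,a_1}$. For a word $\alpha$ of length $1\le i<k$, obtain $p^\alpha$ from $p^{\alpha^-}$ by adding $h_{i+1}e_{i+1,a_{i+1}}$ to the verdict of each auditor whose label $a$ extends $\alpha$. Let $P$ consist of these profiles. Then $\|p^\alpha-p^{\alpha^-}\|_\infty\le h_{i+1}$. By (2), every verdict has norm at most $2h_1\le w$.

*The hyperplanes.* Define affine functions by $\ell_\emptyset=1$ and, for $\alpha$ of length $0\le i<k$,
$$\ell_{\alpha l}(z)=\frac{\langle z,e_{i+1,l}\rangle}{h_{i+1}}\quad(1\le l\le m_{i+1}),\qquad \ell_{\alpha0}=\ell_\alpha-\sum_{l\ge1}\ell_{\alpha l}.$$
If $\alpha$ has length $i\ge1$, then $\ell_\alpha$ is nonconstant and depends only on the first $i$ blocks. Its coefficients in block $i'\le i$ are $0$ or $\pm1/h_{i'}$. Hence $|\nabla\ell_\alpha|\le\sqrt m/h_i$.

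We claim that, on the verdicts of $p^\alpha$, the function $\ell_{\alpha l}$ equals $1$ for auditors whose label extends $\alpha l$, and $0$ for all others. For $l\ge1$ this follows from the construction. Next, $p^\alpha$ and $p^{\alpha^-}$ agree in the first $i$ blocks. By induction, $\ell_\alpha$ is therefore the indicator of extending $\alpha$ on the verdicts of $p^\alpha$. This is trivial for $\alpha=\emptyset$. Subtraction gives the case $l=0$.

*The estimate.* Put $z_\alpha=A(p^\alpha)$ and $W_i=\sum_{|\beta|=i}\ell_\beta(z_{\beta^-})$. Since $\sum_{l\ge0}\ell_{\alpha l}=\ell_\alpha$, we have $W_1=1$ and $W_{i+1}=\sum_{|\alpha|=i}\ell_\alpha(z_\alpha)$. For a word $\alpha$ of length $1\le i<k$,
$$|\ell_\alpha(z_\alpha)-\ell_\alpha(z_{\alpha^-})|\le\frac{\sqrt m}{h_i}\,\omega(h_{i+1})=\frac1{2N}.$$
There are fewer than $N$ such words, since every $m_i\ge1$. Hence $W_k\ge1/2$, and some word $\beta$ of length $k$ has $\ell_\beta(z_{\beta^-})\ge1/(2N)$.

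In the profile $p^{\beta^-}$, all auditors not labeled $\beta$ report points of the hyperplane $\{\ell_\beta=0\}$. There are at least $n-t$ of them. The distance from $z_{\beta^-}$ to this hyperplane is at least $h/(2N\sqrt m)=h/Q$. ∎

We now exhibit a hidden assessment that is consistent with the verdicts on every case, and that the benchmark misses.

**Proposition 5.** *Suppose that $12Q^{j+1}\omega^j(r)\le\sqrt{\epsilon r}$ for some $r>\gamma$. Take $P$ and $w$ from Proposition 4 with $h=2Qr$. Let $\mathcal X\supset P$ be any set of profiles with verdicts of norm at most $w$, and put $\mathcal D(p,q)=\|p-q\|_\infty$ and $f_i(p)=p_i$. If $g:\mathcal X\to\mathbb R^m$ is $\omega$-fair on $P$, then some explanation $(H,f)$ and some case $p^*$ satisfy $|g(p^*)-f(p^*)|>\epsilon+\gamma$.*

*Proof.* Since $\omega^j(r)\ge r$, the hypothesis gives $r\le\epsilon$. By (2),
$$w\le4Q^{j+1}\omega^j(r)\le\sqrt{\epsilon r}/3\le\epsilon/3 .$$
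Proposition 4 gives $p^*\in P$, a set $H$ of $n-t$ auditors, and a hyperplane that contains their verdicts in $p^*$. Let $o$ be one of these verdicts. Choose the unit normal $\nu$ so that $\langle\nu,g(p^*)-o\rangle\ge2r$. Put $\tau=\sqrt{\epsilon^2-4w^2}\ge2w$, and define
$$f(p)=o+\Big(\max_{i\in H}\langle\nu,p_i-o\rangle-\tau\Big)\nu .$$

The map $f$ and all $n$ auditors are individually fair. Let $i\in H$ and $p\in\mathcal X$. The component of $p_i-f(p)$ along $\nu$ lies in $[\tau-2w,\tau]$, and its orthogonal component has norm at most $2w$. Hence $|p_i-f(p)|\le\epsilon$, and $(H,f)$ is an explanation. However, $f(p^*)=o-\tau\nu$, so
$$|g(p^*)-f(p^*)|\ge2r+\tau\ge2r+\epsilon-\frac{4w^2}{\epsilon}\ge\epsilon+2r-\frac{4r}{9}>\epsilon+\gamma.\qquad∎$$

### C. Characterization of Attainable Guarantees

**Theorem 2.** *Let $1\le j<m$ and $N_jt<n\le N_{j+1}t$. Let $\omega$ be a modulus and let $\gamma\ge0$.*

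*(a) If $\omega^j(r)\ge\sqrt{\epsilon r}$ for all $r>\gamma$, then $(C\omega,\gamma)$ is attainable.*

*(b) If $(\omega,\gamma)$ is attainable, then $C\omega^j(r)\ge\sqrt{\epsilon r}$ for all $r>\gamma$.*

*Proof.* (a) If the crowd has no explanation, any constant benchmark works. Otherwise, replace each auditor who is not individually fair by a constant map. This changes no honest auditor in any explanation. The resulting profiles $p(x)$ satisfy $\|p(x)-p(x')\|_\infty\le\mathcal D(x,x')$. Take $g(x)=A(p(x))$, with $A$ from Proposition 3.

(b) Apply Proposition 5 with $\mathcal X=P$. The constant $12Q^{j+1}$ works. ∎

The similarity metric is used in (a) only to screen the auditors. If all of them are individually fair, the platform need not know $\mathcal D$. In (b), the population is finite and every auditor passes the screening.

The benchmark can take the place of the trusted entity in [2]. Suppose that a bank's system, or a new auditor, is within $\epsilon_0$ of $g$ on every case. Then it is $(\kappa,\,2\epsilon_0+C\omega(\kappa))$-individually fair for every $\kappa$, and it is within $\epsilon_0+\epsilon+\gamma$ of the hidden assessment.

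Outside the range of Theorem 2, the same arguments describe the two extremes. If $n\le(m+1)t$, Proposition 5 with $j=0$ forces $\gamma\ge c\epsilon$ for every modulus. If $n>2^mt$, the Fefferman–Shvartsman theorem can replace Theorem 1 in Proposition 3, and condition (1) is not needed.

## V. Analysis of the Trade-off

In Corollaries 1–4, we assume $1\le j<m$ and $N_jt<n\le N_{j+1}t$.

### A. Evaluating Individual Fairness

**Corollary 1 (to Theorem 2).** *For $0<\gamma\le\epsilon$, the infimum of the $L\ge1$ for which $(r\mapsto Lr,\ \gamma)$ is attainable is $\Theta\big((\epsilon/\gamma)^{1/(2j)}\big)$.*

*Proof.* The inequality $L^jr\ge\sqrt{\epsilon r}$ holds for all $r>\gamma$ exactly when $L^{2j}\ge\epsilon/\gamma$. ∎

**Corollary 2 (to Theorem 2).** *Let $0<\beta\le1$. The modulus $\omega(r)=K(r+\epsilon^{1-\beta}r^\beta)$ is attainable with $\gamma=0$ for some $K\ge1$ if and only if $\beta\le2^{-1/j}$.*

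*Proof.* Rescale so that $\epsilon=1$. We have $\omega^j(r)\ge\max\{r,r^{\beta^j}\}$, and $\omega^j(r)=O(r^{\beta^j})$ as $r\to0$. By Theorem 2, the condition is $\beta^j\le1/2$. ∎

The next result concerns the single-scale notion of individual fairness used in [2].

**Corollary 3 (to Propositions 3 and 5).** *Let $\kappa>0$, $0<\delta\le\epsilon$ and $0\le\gamma\le\epsilon$. In Definition 4, replace individual fairness by $(\kappa,\delta)$-individual fairness. The infimum of the $\delta'$ for which every crowd has a $(\kappa,\delta')$-individually fair benchmark with tolerance $\epsilon+\gamma$ is*
$$\Theta\Big(\delta\,\Big(\frac{\epsilon}{\delta+\gamma}\Big)^{1/(2j)}\Big).$$

*Proof.* For $L\ge1$, let $\omega_L(r)=L(r+\delta)$ for $r>0$, and $\omega_L(0)=0$. This is a modulus, and $\omega_L^j(r)\ge L^j(r+\delta)$ for $r>0$. So (1) holds when $L^{2j}=2\epsilon/(\delta+\gamma)$. Replace the auditors who are not $(\kappa,\delta)$-individually fair by constants, and apply Proposition 3. This gives $\delta'\le2CL\delta$.

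Conversely, suppose that $\delta'$ works. Consider first a unanimous crowd whose verdicts advance by $\delta$ along a line, on an arbitrarily long chain of individuals spaced $\kappa$ apart. This shows that $L:=\delta'/\delta\ge1$.

Put $r=\delta+\gamma$, and suppose that $\omega_L$ satisfies the hypothesis of Proposition 5 at $r$. In that proposition, let $\mathcal X$ contain all profiles with verdicts of norm at most $w$, and rescale $\mathcal D$ by $\kappa/\delta$. Subdividing segments into steps of $\|\cdot\|_\infty$-length at most $\delta$ shows that the benchmark has modulus $\omega_L$ for $\|\cdot\|_\infty$. Proposition 5 then gives an explanation, consisting of $(\kappa,\delta)$-individually fair maps, for which the benchmark fails. This is a contradiction, so
$$\sqrt{\epsilon r}\le C\omega_L^j(r)\le C(2L)^jr .$$
Rearranging gives the lower bound. ∎

Table I gives the rates for the loan example with one dishonest auditor. The seventh, eighth and ninth auditors improve no exponent, while the tenth improves all three.

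**Table I. Optimal rates for $m=4$ and $t=1$.**

| Auditors $n$ | $j$ | Lipschitz constant | $\delta'$ when $\gamma=0$ | Hölder exponent when $\gamma=0$ |
|---|---|---|---|---|
| 6–9 | 1 | $(\epsilon/\gamma)^{1/2}$ | $\delta^{1/2}\epsilon^{1/2}$ | $1/2$ |
| 10–12 | 2 | $(\epsilon/\gamma)^{1/4}$ | $\delta^{3/4}\epsilon^{1/4}$ | $2^{-1/2}$ |
| 13–16 | 3 | $(\epsilon/\gamma)^{1/6}$ | $\delta^{5/6}\epsilon^{1/6}$ | $2^{-1/3}$ |

For $j\ge2$ we have $2^{-1/j}<1-1/(2j)$. Thus no rule is optimal at every scale of similarity at once.

### B. Evaluating Latent Tolerances and Metrics

The model of [2] treats the tolerance as latent, but assumes a shared outcome metric. We now let both be unknown. A *Mahalanobis norm of distortion $\Lambda\ge1$* is an inner-product norm with $|v|\le\|v\|_*\le\Lambda|v|$. A rule has *inflation $K$* for this norm if
$$\|A(p)-y\|_*\le K\max_{i\in H}\|p_i-y\|_*$$
for all profiles $p$, all $y\in\mathbb R^m$, and all sets $H$ of $n-t$ auditors.

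**Corollary 4 (to Theorem 1 and Proposition 4).** *Let $L\ge1$, and write $\xi=\Lambda L^{-j}$. A single $CL$-Lipschitz rule has inflation $1+\min\{\xi,\xi^2\}$ for every $\Lambda$ and every Mahalanobis norm of distortion $\Lambda$. Conversely, for each $\Lambda$, every $L$-Lipschitz rule has inflation at least $\sqrt{1+c\xi^2}$ for some such norm.*

*Proof.* Repeat the proof of Proposition 3 with one judgement for each tuple $(p,H,y,\|\cdot\|_*,\Lambda)$. Its set is the $\|\cdot\|_*$-ball about $y$ of radius $R=\max_{i\in H}\|p_i-y\|_*$.

Consider a point within Euclidean distance $r$ of this set. By (4), it reaches the set within $r+2R$. By (4) applied in the norm $\|\cdot\|_*$, it also reaches the set within $\sqrt{2\Lambda Rr+\Lambda^2r^2}$. Separating the cases $\Lambda r\le R$ and $\Lambda r>R$, we see that it reaches the set within
$$r+2\min\{R,\sqrt{\Lambda Rr}\}.$$
This is at most $3L^jr$ when $r>\gamma:=R\min\{L^{-j},\Lambda L^{-2j}\}$. Theorem 1 with $\omega(r)=3Lr$ gives a rule whose excess in $\|\cdot\|_*$ is at most $\Lambda\gamma=R\min\{\xi,\xi^2\}$.

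For the converse, apply Proposition 4 with $\omega(r)=Lr$ and $h=1$, so that $w=2(QL)^j$. It gives a profile $p$ and a set $H$ whose verdicts lie in a hyperplane. Let $o$ be one of these verdicts, and choose the unit normal $\nu$ with $\langle\nu,A(p)-o\rangle\ge1/Q$. Let $\|\cdot\|_*$ stretch the direction $\nu$ by $\Lambda$. Put $s=4w^2Q/\Lambda$ and $y=o-(s/\Lambda)\nu$. Then
$$K^2\ge\frac{(s+\Lambda/Q)^2}{s^2+4w^2}=1+\frac{\xi^2}{16\,Q^{2j+2}}.\qquad∎$$

When the metric is latent, the trade-off therefore matters even if a constant-factor loss of tolerance is acceptable. For large $\Lambda$, bounded inflation requires a Lipschitz constant of order $\Lambda^{1/j}$, and this order suffices.

### C. Evaluating the Finiteness Numbers

**Corollary 5 (to Theorem 2).** *For every $1\le j\le m$, Theorem 1 fails if $N_j$ is replaced by $N_j-1$, even for balls of equal radius.*

*Proof.* For $j=1$, take $\rho=0$ and $m+1$ balls centered at the vertices of a regular simplex. Let their radius $\epsilon$ be the circumradius of a facet. Any $m$ of the balls intersect, but they have no common point. This contradicts the conclusion for $\omega(r)=r+2\sqrt{\epsilon r}$ and $\gamma=0$.

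For $j\ge2$, the stronger statement would extend Proposition 3 and Theorem 2(a) to $t=1$ and $n=N_j$. The Lipschitz constant $C(\epsilon/\gamma)^{1/(2j)}$ would then be attainable. But Corollary 1, with $j-1$ in place of $j$, requires $c(\epsilon/\gamma)^{1/(2j-2)}$. Letting $\gamma\to0$ gives a contradiction. ∎

## VI. Conclusion and Future Work

We characterized the comparative and non-comparative guarantees that can be obtained together from a crowd with no trusted member. For $(m+1)t<n\le2^mt$, the size of the crowd enters only through the integer $j$, which counts how many times the modulus is iterated in (1). The underlying finiteness principle applies to arbitrary compact convex sets over any pseudometric space, and its finiteness numbers are sharp.

Our upper bounds are existence results. We have not given an efficient algorithm for the rule, nor optimized the dependence of the constants on $m$. The lower bounds concern Euclidean and Mahalanobis outcome metrics, and other fixed norms may allow better rates. We also leave open how many accept-or-reject answers are needed to attain these guarantees when auditors do not reveal their verdicts.
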